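# Randomization is either useless or universal in the stationary control of Markov decision processes with coupled actions

Claude

*Autonomous unpublished manuscript*

## Abstract

In a two-level Markov decision process (MDP), one upper-level action serves a whole group of states, called a mode. We describe a mode by a finite set of rational stochastic matrices and leave the rewards and the routing between modes arbitrary. For stationary policies, irreducible chains and the long-run average reward, we determine exactly which modes ever need a randomized action. The criterion is the rank of certain edges of the action polytope. If all these edges have rank one, a deterministic action suffices, even where policy iteration fails. If one has larger rank, copies of that single mode realize, as the set of optimal policies, every nonempty subset of a cube defined by non-strict rational polynomial inequalities. Consequently, for every library of modes, deciding whether a given reward is attainable is polynomial, NP-complete, or complete for the existential theory of the reals. For the model of Wan and Cao (2006), an explicit test separates the tractable modes from the NP-hard ones. When the sojourn time is uncontrollable, every mode that fails the test falls in the third class.

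*Keywords:* Markov decision processes; Two-level systems; Coupled decisions; Randomized policies; Time aggregation; Existential theory of the reals

## 1. Introduction

The state of a two-level MDP consists of an upper-level *mode* and a lower-level *setting*. The upper-level controller sees only the mode, so all settings of a mode share its action. Many methods for hierarchical models exploit a difference between the speeds of the two levels (Abbad, Filar, & Bielecki, 1992; Chang, Fard, Marcus, & Shayman, 2003). Wan and Cao (2006) dispensed with this. They showed that policy iteration is exact if sojourn times are uncontrollable and the choices available at a mode change do not depend on the old setting. They also argued informally that the method fails, special cases aside, without these assumptions.

Coupling endangers two basic facts about MDPs: that they can be solved efficiently, and that deterministic policies suffice. If the first fact is lost, a finite search remains. If the second is lost, the problem is no longer a finite search at all. In this paper we determine which modes preserve the second fact, and what happens for all the others.

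Coupled actions also arise in memoryless control under partial observation. There, randomization can help (Singh, Jaakkola, & Jordan, 1994), and both deterministic and randomized optimization are NP-hard (Littman, 1994; Vlassis, Littman, & Barber, 2012). Randomization is unnecessary at an observation that identifies the state. In general, the number of actions that must be mixed is bounded by the number of states compatible with the observation (Montúfar, Ghazi-Zahedi, & Ay, 2015; Müller & Montúfar, 2022). These bounds do not use the transition probabilities.

A closely related problem is to optimize a Markov chain over a coupled set of transition matrices. It is NP-hard (Wiesemann, Kuhn, & Rustem, 2013) and indeed complete for the existential theory of the reals, $\exists\mathbb R$ (Junges, Katoen, Pérez, & Winkler, 2021; Suilen & Pérez, 2026). In those results the reduction designs the coupling. On the positive side, Goyal and Grand-Clément (2023) gave a tractable coupled model. Grand-Clément, Si, and Wang (2024) characterized the sets to which dynamic programming applies by a simultaneous solvability property, which is our notion of a *decoupled* mode. Our question follows the pattern of Schaefer (1978): the local building blocks are prescribed, and only their interconnection is free.

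We make three contributions. First, we give a necessary and sufficient condition on a mode for deterministic actions to suffice in every surrounding system. It is strictly weaker than the condition for dynamic programming. Second, we prove that every mode violating it is universal in the spirit of Mnëv (1988) and gives an $\exists\mathbb R$-complete problem. Together with an elementary reduction from maximum cut, this classifies all libraries of modes. Third, we use time aggregation (Cao, Ren, Bhatnagar, Fu, & Marcus, 2002) to prove hardness inside the model of Wan and Cao, where the lower level cannot influence the mode process.

## 2. The MDP with coupled actions

Probability vectors are rows, and $e$ is a column of ones. We write $x>0$ if all entries of $x$ are positive.

A *type* is a finite nonempty set $K$ of rational stochastic matrices of a common size. Rows are *settings*, columns are *outcomes*, and the elements of $K$ are *actions*. An action describes everything decided in a mode, at both levels. A type with one setting is *ordinary*; it is a state of a standard MDP.

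A *system* consists of modes $1,\dots,M$ with types $K_1,\dots,K_M$, a routing matrix $W$, and a reward vector $c$. Its state space $\mathscr X$ is the disjoint union of the settings, and $\mathscr O$ is the disjoint union of the outcomes. In each period the action turns the current setting into an outcome $o$. The reward $c(o)$ is collected, and the next state is drawn from row $o$ of the stochastic $\mathscr O\times\mathscr X$ matrix $W$. A state reward $f$ is represented by $c=Wf$. A cost that depends on the action must be recorded in the outcomes, so it affects the type.

We consider only stationary policies. A *policy* is a block-diagonal matrix $P=\operatorname{diag}(P_1,\dots,P_M)$ with $P_i\in\operatorname{conv}K_i$. Thus the action is drawn afresh in each period, from a distribution that depends only on the mode. The policy is *deterministic at mode $i$* if $P_i\in K_i$.

**Assumption 2.1.** The transition matrix $PW$ is irreducible for every deterministic policy $P$.

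This assumption is in force throughout. It extends to all policies, because each dominates a positive multiple of a deterministic one. The stationary distribution $\pi>0$ and the average reward $\eta=\pi Pc$ are therefore continuous in $P$. A policy is *optimal* if it maximizes $\eta$ over all policies.

**Definition 2.2.** For a row vector $x>0$ on the settings and a column vector $g$ on the outcomes, let $F(x,g)$ be the face of $\operatorname{conv}K$ on which $A\mapsto xAg$ is largest.

- $K$ is *decoupled* if for every $g$ there is $A\in K$ with $Ag\ge Bg$ componentwise for all $B\in K$.
- $K$ is *curved* if some $F(x,g)$ is a segment $[A,B]$ with $\operatorname{rank}(A-B)\ge2$.
- $K$ is *flat* if it is not curved.

Lemma 3.2 shows that decoupled types are flat. A type $\{A,B\}$ is flat exactly when $A-B=uv$ for a column $u$ and a row $v$. It is decoupled exactly when $u$ can be taken nonnegative. With more actions, only edges of the form $F(x,g)$ matter; see Section 6.4. Our main result is the following.

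**Theorem 2.3.**

*(a) Every system has an optimal policy that is deterministic at all of its flat modes.*

*(b) Let $K$ be curved. There are distinct $A,B\in K$ with the following property. Let $Z\subseteq[0,1]^m$ be a nonempty set defined by finitely many non-strict polynomial inequalities with rational coefficients. Then there is a rational system with $W>0$, consisting of copies of $K$ and one uncontrolled state, such that:*

- *every optimal policy has $P_i=p_iA+(1-p_i)B$ at each copy;*
- *$P\mapsto(p_1,\dots,p_m)$ is a homeomorphism from the set of optimal policies onto $Z$.*

In particular, a type that needs randomization in one system needs every algebraic probability in some system.

A *library* $\Gamma$ is a set of types. The problem $\mathrm{Rand}(\Gamma)$ takes a rational number $\theta$ and an explicitly listed rational system whose types are ordinary or in $\Gamma$. It asks whether some policy has $\eta\ge\theta$. The problem $\mathrm{Det}(\Gamma)$ asks the same for deterministic policies. Assumption 2.1 is a promise on the input. Recall that $\exists\mathbb R$ consists of the problems reducible in polynomial time to the real solvability of polynomial equations and inequalities. It contains NP.

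**Theorem 2.4.** *Every library $\Gamma$ falls under exactly one of the following cases.*

*(a) All its types are decoupled. Then policy iteration finds an optimal policy, and $\mathrm{Rand}(\Gamma)=\mathrm{Det}(\Gamma)$ is solvable in polynomial time.*

*(b) All its types are flat and one is not decoupled. Then $\mathrm{Rand}(\Gamma)=\mathrm{Det}(\Gamma)$ is NP-complete.*

*(c) One of its types is curved. Then $\mathrm{Det}(\Gamma)$ is NP-complete and $\mathrm{Rand}(\Gamma)$ is $\exists\mathbb R$-complete.*

The model of Wan and Cao restricts the routing, so hardness there needs a separate proof. A mode of a *two-level MDP* has $N$ settings and branches $0,\dots,l$. Branch $0$ stays in the mode, and $N_0=N$. Branch $m\ge1$ leads to another mode, which has $N_m$ settings.

The upper level picks a vector $r$ from a finite set $R$ of distributions on the branches, each with $r_0<1$. A branch $m$ is drawn from $r$. The lower level, knowing $m$ and the setting $j$, then picks the distribution of the next setting from a finite set $\mathscr Q_m(j)$. Rewards are attached to states and are part of the input. All data are rational, and irreducibility is assumed as before.

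A randomized policy uses a point of $\operatorname{conv}R$ in each mode. The lower level may be kept deterministic, since it faces a standard MDP once the upper level is fixed.

Call branch $m$ *uncontrollable* if $r_m$ is constant on $R$. Call it *forgetful* if $\operatorname{conv}\mathscr Q_m(j)$ does not depend on $j$. Assumptions 2.4 and 2.7 of Wan and Cao make branch $0$ uncontrollable and all other branches forgetful.

**Theorem 2.5.**

*(a) Suppose every branch of every mode of a two-level MDP is uncontrollable or forgetful. Then policy iteration finds an optimal policy, which is deterministic. Such a policy can also be computed in polynomial time.*

*Now let $\Lambda$ be any fixed mode having a branch that is neither.*

*(b) The deterministic threshold problem is NP-complete for two-level MDPs made of copies of $\Lambda$ and of modes satisfying Assumptions 2.4 and 2.7 of Wan and Cao.*

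*(c) Suppose also that branch $0$ of $\Lambda$ is uncontrollable. Then the randomized threshold problem is $\exists\mathbb R$-complete for two-level MDPs made of copies of $\Lambda$ and of modes without decisions. Every algebraic number in $[0,1]$ is, in some such MDP, the unique optimal weight for mixing two upper-level actions of one copy.*

## 3. The exchange property and deterministic policies

### 3.1. The performance difference

For a policy $P$, let $h$ solve the Poisson equation $h+\eta e=P(c+Wh)$. Call $g^P=c+Wh$ the *potential* of the outcomes. If another policy $P'$ has stationary distribution $\pi'$ and reward $\eta'$, then $\pi'P'g^P=\eta'+\pi'h$ and $\pi'Pg^P=\eta+\pi'h$. This gives the usual difference formula (cf. Cao, 1998):

$$\eta'-\eta=\pi'(P'-P)g^P. \tag{1}$$

A subscript $i$ denotes the block belonging to mode $i$. Move $P_i$ slightly toward another action, and use (1) and the continuity of $\pi'$. This gives

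$$P\text{ optimal}\ \Longrightarrow\ P_i\in F(\pi_i,g^P_i)\text{ for every }i. \tag{2}$$

### 3.2. The geometry of a mode

**Lemma 3.1.** *If $K$ is curved, there are rational $x>0$ and $g$ with $xe=1$ and $F(x,g)=[A,B]$, such that $D=(A-B)/2$ satisfies $xD\neq0$ and $Dg\ne0$.*

**Proof.** Start from Definition 2.2. All vertices other than $A,B$ are strictly suboptimal. Hence $F(x',g')=[A,B]$ for every nearby pair with $x'Dg'=0$.

Since $\operatorname{rank}D\ge2$, there is $\gamma$ with $D\gamma\ne0$ and $xD\gamma=0$. If $Dg=0$, add a small multiple of $\gamma$ to $g$. If $xD=0$, perturb $x$ in the same way.

Now approximate $g$ by a rational $g'$. The rational hyperplane $\{x':x'Dg'=0\}$ contains rational points near $x$. Choose one and normalize it. ∎

The next lemma says that, among the best actions of a flat mode, the values seen by the settings and the flow sent to the outcomes can be chosen independently.

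**Lemma 3.2.** *A type is flat if and only if it has the following exchange property: for all $x>0$, all $g$, and all $A,B\in F(x,g)$, there is $C\in F(x,g)$ with*

$$Cg=Ag,\qquad xC=xB. \tag{3}$$

*In particular, decoupled types are flat.*

**Proof.** For a curved type, take the data of Lemma 3.1. Then $Cg=Ag$ forces $C=A$, while $xA\ne xB$. So (3) fails. For a decoupled type, all members of $F(x,g)$ have the same product with $g$, so $C=B$ satisfies (3).

It remains to show that a type for which (3) fails at some $(x,g)$ is curved. Consider the polytope

$$G=\{(Ag,\,xA):A\in F(x,g)\}.$$

Failure of (3) means that $G$ is not the product of its two projections.

*Step 1: some edge of $G$ changes both components.* Suppose not. Take a functional $(p,q)\mapsto\xi p+q\gamma$ and a vertex of $G$ that maximizes it. Each edge leaving this vertex changes at most one of the two terms, so it increases neither. The vertex therefore maximizes the two terms separately. Thus $G$ and the product of its projections have the same support function, a contradiction.

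Fix such an edge and one of its endpoints. Let $\mathscr V_1$ be the set of vertices of $F(x,g)$ mapped to that endpoint. Let $\mathscr V_2$ be the set of those mapped to the rest of the edge. Both are nonempty. For $A\in\mathscr V_1$ and $B\in\mathscr V_2$,

$$x(A-B)g=0,\qquad (A-B)g\ne0,\qquad x(A-B)\ne0.$$

No matrix of rank at most one has these three properties, so $\operatorname{rank}(A-B)\ge2$.

*Step 2: localization.* Choose a small ball $\mathscr B$ of pairs $(\xi,\gamma)$, centered at a functional that exposes the edge. Take it small enough that, on its closure, every vertex of $F(x,g)$ outside $\mathscr V_1\cup\mathscr V_2$ scores strictly less than every vertex inside. The ball contains functionals that strictly prefer either end of the edge. We have

$$(x+\varepsilon\xi)A(g+\varepsilon\gamma)=xAg+\varepsilon(\xi Ag+xA\gamma)+O(\varepsilon^2).$$

So for small $\varepsilon>0$, every $(x',g')$ in the ball $\mathscr U=(x,g)+\varepsilon\mathscr B$ has $x'>0$, and all vertices of $F(x',g')$ lie in $\mathscr V_1\cup\mathscr V_2$. Moreover, the continuous function

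$$\psi(x',g')=\max_{A\in\mathscr V_1}x'Ag'-\max_{B\in\mathscr V_2}x'Bg'$$

takes both signs on $\mathscr U$.

*Step 3: removal of triple ties.* Let $A\in\mathscr V_1$, $B\in\mathscr V_2$, and let $C$ be a third vertex of $\operatorname{conv}K$. The polynomial $x'(A-B)g'$ is irreducible, because a reducible bilinear form has rank one. The polynomial $x'(A-C)g'$ is not a multiple of it, because three vertices are never collinear. Their common zeros therefore form an algebraic set of codimension at least two.

Removing these finitely many sets from $\mathscr U$ leaves a dense connected set, so $\psi$ vanishes somewhere on it. At such a point exactly two vertices are optimal, one from $\mathscr V_1$ and one from $\mathscr V_2$. Their difference has rank at least two, so $K$ is curved. ∎

### 3.3. Proof of Theorem 2.3(a)

Let $Y$ be the compact set of stationary outcome distributions $y=\pi P$ of all policies. The optimal reward $\max_{y\in Y}yc$ is convex in $c$, and hence differentiable for almost every real vector $c$. At such a $c$, all optimal policies have the same $y$, namely the gradient. They then have the same $\pi=yW$ as well.

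Fix such a $c$ and an optimal policy $P$. For a flat mode $i$, choose any vertex $B_i$ of $F(\pi_i,g_i^P)$. It belongs to $K_i$. By (2) and Lemma 3.2, there is $C\in\operatorname{conv}K_i$ with

$$Cg^P_i=P_ig^P_i,\qquad \pi_iC=\pi_iB_i.$$

By (1), replacing $P_i$ with $C$ gives another optimal policy. That policy has the same $\pi$ and $y$, so $\pi_iC=\pi_iP_i$. Hence $\pi_iB_i=\pi_iP_i$.

Now replace $P_i$ with $B_i$ at all flat modes, and call the result $P'$. Then $\pi P'=y$ and $\pi P'W=\pi$. So $P'$ has reward $yc$ and is optimal.

Finally, compare the maximum over all policies with the maximum over those that are deterministic at the flat modes. Both are attained, and both are continuous in $c$. They agree almost everywhere, and therefore everywhere. ∎

## 4. The universality of curved modes

An edge of rank at least two lets one mixing probability multiply two independent signals. We encode the signals as small perturbations of the stationary distribution, and use them to make the reward vanish exactly on the solutions of given equations.

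An *operating point* of $K$ is a tuple $(x,g,\xi,\gamma,\gamma')$ of rational vectors with $x>0$, $xe=1$ and $F(x,g)=[A,B]$, such that $D=(A-B)/2$ satisfies

$$xD\gamma=1,\quad \xi D\gamma=0,\quad xDg=0,\quad \xi Dg=1,\quad D\gamma'=Dg. \tag{4}$$

Every curved type has one. Take $x,g$ from Lemma 3.1, and choose $\xi,\gamma$ with $\xi Dg=xD\gamma=1$. Then replace $\gamma$ by $\gamma-(\xi D\gamma)g$, and put $\gamma'=g$. A different choice of $\gamma'$ will be useful in Section 6. Write $\bar A=(A+B)/2$.

### 4.1. The construction of the system

**Proposition 4.1.** *Fix an operating point and $0<\rho\le1/4$. There is a rational $\varepsilon\in(0,1/2]$ with the following property.*

*Let $U,V$ be rational $n\times n$ matrices, the absolute entries of each summing to at most $\varepsilon/n$. For $t\in[-1,1]^n$, define a row $s$ and a column $w$ by*

$$s_j=t_j\Big(1+\sum_i s_iU_{ij}\Big),\qquad w_i=t_i\Big(1+\sum_jV_{ij}w_j\Big). \tag{5}$$

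*Let $\Phi(s,w)$ be a rational polynomial that is affine in $s$ and affine in $w$. Then one can compute in polynomial time a system of $n$ copies of $K$ and one uncontrolled state, together with rationals $\theta$ and $\kappa>0$, such that:*

*(i) $(1-\rho)e\mu\le W\le(1+\rho)e\mu$ for a probability vector $\mu>0$;*

*(ii) every optimal policy has $P_i=\bar A+t_iD$ for some $t\in[-1,1]^n$;*

*(iii) every policy of this form has $\eta=\theta-\kappa\Phi(s,w)$.*

**Proof.** Write

$$\delta\big(\Phi(0,0)-\Phi(s,w)\big)=sHw+sa+bw,$$

where the rational $\delta>0$ is so small that the absolute entries of $H,a,b$ sum to at most $\varepsilon/n$.

Label the uncontrolled state and its single outcome by $0$. For copies $1\le i,j\le n$, define the blocks

$$L_{ij}=U_{ij}\,\gamma x+H_{ij}\,\gamma\xi+V_{ij}\,\gamma'\xi,\qquad \mu_j=\frac{x+b_j\xi}{n+1},\qquad d_i=g+a_i\gamma .$$

Let row $0$ of $L$ be zero, and choose column $0$ so that $Le=0$. Choose $\mu_0$ so that $\mu e=1$, and put $d_0=0$. Let $\bar P$ be the policy that uses $\bar A$ at every copy. The system is

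$$W=(e\mu+L)(I+\bar PL)^{-1},\qquad c=(I+L\bar P)^{-1}d. \tag{6}$$

The inverses cancel the feedback through $\bar P$, as in the parametrization of controllers by Youla, Jabr, and Bongiorno (1976).

In the estimates below, matrices carry the maximum absolute row sum norm. Implied constants depend only on $K$ and the operating point.

*(i)* We have $L=O(\varepsilon/n)$, so the inverses exist and $W-e\mu=O(\varepsilon/n)$. Also $We=e$, because $Le=0$. All entries of $\mu$ are at least a positive constant times $1/n$. Thus, for small $\varepsilon$, the matrix $W$ is stochastic and (i) holds.

*(ii)* For any policy, $\pi=\pi PW$ gives $(n+1)\pi_i=x+O(\varepsilon)$. Normalize the solution of the Poisson equation by $\mu h=0$. Then $Wh=(W-e\mu)h$, and the equation gives $h=O(1)$. Hence $g_i^P=g+O(\varepsilon)$.

At $(x,g)$, every vertex other than $A,B$ is strictly worse than $A$. For small $\varepsilon$, the same holds at $(\pi_i,g_i^P)$. Now (2) gives (ii).

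*(iii)* Put $\omega=\pi(P-\bar P)$. Multiplying $\pi=\pi PW$ on the right by $I+\bar PL$ gives $\pi=\mu+\omega L$. Therefore $\pi P=\mu\bar P+\omega(I+L\bar P)$, and

$$\eta=\mu\bar Pc+\omega d. \tag{7}$$

The equation $\pi=\mu+\omega L$ shows that $(n+1)\pi_j=p_jx+q_j\xi$ for scalars $p_j,q_j$. Since $\omega_i=t_i\pi_iD$, the relations (4) give

$$(n+1)\,\omega_i\gamma=t_ip_i,\qquad (n+1)\,\omega_i\gamma'=(n+1)\,\omega_ig=t_iq_i.$$

The vectors $x$ and $\xi$ are independent by (4). Comparing their coefficients yields

$$p_j=1+\sum_it_ip_iU_{ij},\qquad q_j=b_j+\sum_it_ip_iH_{ij}+\sum_it_iq_iV_{ij}.$$

The first equation and (5) give $t_ip_i=s_i$. With $T=\operatorname{diag}(t)$, the second gives $q=(b+sH)(I-TV)^{-1}$. By (5), $w=(I-TV)^{-1}Te$. Consequently

$$(n+1)\,\omega d=qTe+sa=(b+sH)w+sa.$$

Together with (7), this proves (iii), with $\kappa=\delta/(n+1)$ and $\theta=\mu\bar Pc+\kappa\Phi(0,0)$. All data are obtained by rational linear algebra in polynomial time. ∎

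### 4.2. The encoding of equations

**Lemma 4.2.** *Consider finitely many equations in $z\in[-1,1]^m$, each of the form $\ell(z)=0$ or $z_az_b=\ell(z)$, with $\ell$ rational and affine. One can compute in polynomial time $U,V,\Phi$ as in Proposition 4.1 such that $\Phi(s,w)\ge0$ for all $t\in[-1,1]^n$. Moreover, $t\mapsto(t_1,\dots,t_m)$ maps the zeros of $\Phi(s,w)$ bijectively onto the solutions.*

**Proof.** Use one index for each variable and four further indices for each product equation. Let $n$ be the total, and put $\alpha=\varepsilon/n^2$. For a variable $a$, column $a$ of $U$ and row $a$ of $V$ are zero. Thus $s_a=w_a=t_a$, and we call this number $z_a$.

A linear equation contributes the term $\ell(s)\ell(w)=\ell(z)^2$ to $\Phi$.

For an equation $z_az_b=\ell(z)$, call the four indices $\mathrm{I},\mathrm{II},\mathrm{III},\mathrm{IV}$. Set

$$U_{b,\mathrm I}=V_{\mathrm{III},b}=\alpha,\qquad U_{b,\mathrm{II}}=V_{\mathrm{IV},b}=-\alpha.$$

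All entries of $U,V$ not specified in this way are zero. With $\lambda=1+\alpha z_b\in[1/2,3/2]$, equations (5) read

$$(s_{\mathrm I},s_{\mathrm{II}},s_{\mathrm{III}},s_{\mathrm{IV}})=(\lambda t_{\mathrm I},\,(2-\lambda)t_{\mathrm{II}},\,t_{\mathrm{III}},\,t_{\mathrm{IV}}),$$

$$(w_{\mathrm I},w_{\mathrm{II}},w_{\mathrm{III}},w_{\mathrm{IV}})=(t_{\mathrm I},\,t_{\mathrm{II}},\,\lambda t_{\mathrm{III}},\,(2-\lambda)t_{\mathrm{IV}}).$$

Define the bilinear form

$$\Pi=\sum_{i=\mathrm I}^{\mathrm{IV}}s_iw_i-2(s_{\mathrm I}+s_{\mathrm{II}})w_a-2s_a(w_{\mathrm{III}}+w_{\mathrm{IV}})+4s_aw_a .$$

Writing $\tau_i=t_i-z_a$, direct expansion gives

$$\Pi=\lambda(\tau_{\mathrm I}^2+\tau_{\mathrm{III}}^2)+(2-\lambda)(\tau_{\mathrm{II}}^2+\tau_{\mathrm{IV}}^2).$$

Next define

$$E=s_{\mathrm I}-s_a-\alpha\ell(s)=\lambda\tau_{\mathrm I}+\alpha\big(z_az_b-\ell(z)\big),$$

$$E'=w_{\mathrm{III}}-w_a-\alpha\ell(w)=\lambda\tau_{\mathrm{III}}+\alpha\big(z_az_b-\ell(z)\big).$$

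We have $(E-E')^2/4\le\lambda^2(\tau_{\mathrm I}^2+\tau_{\mathrm{III}}^2)/2\le3\Pi/4$. Therefore

$$\Pi+EE'\ \ge\ \tfrac14\Pi+\tfrac14(E+E')^2 .$$

So $\Pi+EE'$ is nonnegative. It vanishes exactly when all four $\tau_i$ are zero and the equation holds. It is affine in $s$ and in $w$. Let $\Phi$ be the sum of these terms and those of the linear equations. ∎

**Proof of Theorem 2.3(b).** Substitute $z_i=2p_i-1$. Introduce a variable for each monomial in the inequalities and for its partial products. These variables lie in $[-1,1]$ and are defined by product equations.

Replace each inequality $q(z)\ge0$ by the linear equation $q=C(1+z')$. Here $z'\in[-1,1]$ is new, and $C>0$ is a rational bound for $|q|$ on the cube.

Every new variable is determined by the original ones. By Lemma 4.2 and Proposition 4.1, the optimal policies correspond bijectively to $Z$ under the stated map. A continuous bijection between compact sets is a homeomorphism. ∎

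**Remark 4.3.** By Proposition 4.1(i), these systems regenerate with probability at least $1-\rho$ in every period, so slow mixing plays no role. The normalized $\beta$-discounted reward from an initial distribution $\mu>0$ equals the average reward under the routing $\beta W+(1-\beta)e\mu$. Taking $\rho\le\beta$ shows that both parts of Theorem 2.3 also hold for every fixed rational discount factor $\beta\in(0,1)$, with positive initial distributions.

## 5. The three complexity classes

### 5.1. Decoupled modes

This case uses the standard argument. Given a deterministic policy $P$, choose in each mode an action $A$ for which $Ag_i^P$ is componentwise greatest. Keep $P_i$ if it qualifies. By (1) and $\pi'>0$, any change strictly increases $\eta$. The iteration therefore stops, and by (1) it stops at an optimal policy.

For the polynomial bound, consider the linear program

$$\min\ \eta\quad\text{subject to}\quad h_i+\eta e\ge A(c+Wh)_i\quad\text{for all } i \text{ and } A\in K_i. \tag{8}$$

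Multiplying by stationary distributions shows that a feasible $\eta$ bounds the reward of every policy. The final policy of the iteration supplies a feasible solution attaining its own reward. So (8) computes the optimal reward.

At any optimal solution of (8), the constraints of an optimal deterministic policy are all tight, because $\pi>0$. Hence the constraints of the componentwise greatest actions are tight too, and these actions form an optimal policy.

### 5.2. Modes that are not decoupled

Suppose a visit to a mode yields a vector of expected rewards, indexed by the entry setting. Suppose this vector is chosen from a finite rational set $\mathscr V$ that has no componentwise greatest element. For a type that is not decoupled, take $\mathscr V=\{Ag:A\in K\}$. The vector $g$ can be rational, since having no greatest element is an open condition.

Let $\Psi(x)=\max_{v\in\mathscr V}xv$. If $\Psi$ were affine on the simplex, a maximizer at an interior point would be a greatest element. Thus $\Psi$ has a kink in the interior. There are consequently rational $x,\xi$ with $xe=1$, $\xi e=0$, $x\pm2\xi>0$ and

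$$\Delta=\Psi(x+\xi)+\Psi(x-\xi)-2\Psi(x)>0.$$

Take a graph with $k$ edges and no isolated vertex. Replace each edge by two opposite arcs, and give each arc a copy of the mode. A cycle of the system runs as follows.

1. From a hub, move to a state $u$, one for each vertex, with probability $\deg(u)/2k$.
2. At $u$, an action $\sigma_u=\pm1$ leads to state $u^+$ with probability $(2+\sigma_u)/4$, and otherwise to $u^-$.
3. From $u^\pm$, pick an incident arc uniformly. Enter its copy with distribution $x\pm2\xi$ if $u$ is the tail, and $x\mp2\xi$ if $u$ is the head.
4. Collect the reward of the copy and return to the hub.

Assumption 2.1 holds. Randomizing at $u$ amounts to taking $\sigma_u\in[-1,1]$. Arc $(u,v)$ is entered with probability $1/2k$ and with distribution $x+(\sigma_u-\sigma_v)\xi/2$. Given $\sigma$, the best expected reward per cycle is therefore

$$\frac1{2k}\sum_{(u,v)}\Psi\big(x+(\sigma_u-\sigma_v)\xi/2\big). \tag{9}$$

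Mixing elements of $\mathscr V$ does not improve it. The function (9) is convex in $\sigma$, so it is maximized at a sign vector. There it equals $\Psi(x)+\Delta\operatorname{cut}(\sigma)/2k$.

Charge $\Psi(x)+\Delta k'/2k$ at the hub. Then $\eta\ge0$ is attainable exactly when the graph has a cut of size at least $k'$. This question is NP-complete (Garey, Johnson, & Stockmeyer, 1976).

### 5.3. Proof of Theorem 2.4

The cases are exhaustive, and they are disjoint by Lemma 3.2. Section 5.1 proves (a).

The problem $\mathrm{Det}(\Gamma)$ is always in NP. It is NP-hard in cases (b) and (c) by Section 5.2. In case (b), it equals $\mathrm{Rand}(\Gamma)$ by Theorem 2.3(a).

The problem $\mathrm{Rand}(\Gamma)$ is in $\exists\mathbb R$, with the mixing weights and $\pi$ as unknowns. For hardness, we use the following theorem of Abrahamsen, Adamaszek, and Miltzow (2022): it is $\exists\mathbb R$-complete to decide whether equations of the forms $X=1$, $X+X'=X''$ and $XX'=1$ have a solution with all variables in $[1/2,2]$.

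The substitution $X=(5+3z)/4$ puts these equations in the form of Lemma 4.2. By Proposition 4.1, they are solvable exactly when the resulting system has a policy with $\eta\ge\theta$. ∎

## 6. The two-level MDP

We now prove Theorem 2.5. For $v\in\mathbb R^{N_m}$, let $\varphi_m(v)\in\mathbb R^N$ have $j$th entry $\max_{q\in\mathscr Q_m(j)}qv$. Call a multiple of $e$ *constant*. Branch $m$ is forgetful exactly when $\varphi_m(v)$ is constant for every $v$.

### 6.1. The tractable modes

View the pairs (branch, next setting) as outcomes. For outcome values $g_0,\dots,g_l$, the best value vector under the upper-level action $r$ is $\sum_mr_m\varphi_m(g_m)$.

Under the hypothesis of (a), each term is either independent of $r$ or constant. Hence one $r$ is best for all settings, and the mode is decoupled. This is the argument of Wan and Cao, applied branch by branch.

Section 5.1 now applies. One auxiliary variable for each entry of each $\varphi_m$ gives (8) polynomial size. This proves (a).

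### 6.2. Deterministic policies

Give $\Lambda$ a reward $f$ per period and a terminal reward $g_m$ on each branch $m\ge1$. Under $r$, the optimal total reward of a sojourn is the unique solution $v^r$ of

$$v=f+r_0\varphi_0(v)+\sum_{m\ge1}r_m\varphi_m(g_m). \tag{10}$$

We claim that, for some rational rewards, $\{v^r:r\in R\}$ has no greatest element.

Let $m^*$ be a branch that is neither uncontrollable nor forgetful, with $m^*=0$ if possible. If $m^*=0$, choose a rational $f$ with $\varphi_0(f)$ nonconstant. Otherwise choose a rational $g_{m^*}$ with $\varphi_{m^*}(g_{m^*})$ nonconstant. Set the other rewards to zero.

Split $R$ into nonempty sets $R_1,R_2$ according as $r_{m^*}$ lies above or below a suitable rational $\bar r$. Adding constants to $f$ and to the $g_m$ adds $\chi(r)e/(1-r_0)$ to $v^r$, where $\chi$ can be any affine function of $r$. Take $\chi(r)=\tau(r_{m^*}-\bar r)$, with $\tau$ real.

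Suppose a greatest element exists for every $\tau$. It comes from $R_1$ for large $\tau$, and from $R_2$ for large $-\tau$. The two corresponding sets of parameters are closed and cover the line, so they meet. Thus, for some $\tau$, we have $v^r=v^{r'}=v$ with $r_{m^*}\ne r'_{m^*}$. Subtracting the two instances of (10) gives

$$(r_0-r_0')\varphi_0(v)+\sum_{m\ge1}(r_m-r'_m)\varphi_m(g_m)=0.$$

If $m^*\ge1$, exactly one term is nonconstant, which is impossible. If $m^*=0$, then $\varphi_0(v)$ is constant. By (10), $v-f$ is then constant, so $\varphi_0(f)$ is constant, again a contradiction. The values of $\tau$ without a greatest element therefore form a nonempty open set. A rational one proves the claim.

Apply the construction of Section 5.2 with $\mathscr V=\{v^r\}$. Make the hub and the states $u,u^\pm$ single-setting modes with stay probability $1/2$. Let branch $m\ge1$ of every copy of $\Lambda$ lead to an exit mode with $N_m$ settings, which returns to the hub. Give this mode stay probability $1/2$, the uniform setting matrix $J$, and reward $(I-J/2)g_m$ per period. Its total sojourn reward is then $g_m$.

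To ensure irreducibility, send half the departures from the hub directly to a uniformly chosen state of the exit modes. This halves (9) and adds a known constant, and we adjust the charge at the hub accordingly. All added modes satisfy Assumptions 2.4 and 2.7 of Wan and Cao. Membership in NP is immediate, so (b) follows.

### 6.3. Randomized policies by time aggregation

Now $r_0=\zeta$ for all $r\in R$, and so $m^*\ge1$.

*The aggregated type.* Aggregate a sojourn in $\Lambda$ into one step. Its outcome $(j,m,j')$ records the last setting, the exit branch, and the next setting. An upper-level action $r$, a stay matrix $S$ and exit matrices $Q_m$ define the stochastic matrix

$$A\big(j_0;(j,m,j')\big)=(I-\zeta S)^{-1}(j_0,j)\;r_m\,Q_m(j,j').$$

Let $K$ be the set of these matrices. For $g(j,m,j')=f(j)/(1-\zeta)+g_m(j')$, we have

$$Ag=(I-\zeta S)^{-1}\Big(f+\sum_{m\ge1}r_mQ_mg_m\Big), \tag{11}$$

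which is the total reward of the sojourn. Since $A$ is affine in $r$, every randomized two-level policy gives a point of $\operatorname{conv}K$.

*An operating point.* Take $x$ uniform, and choose an edge $[r,r']$ of $\operatorname{conv}R$ with $r_{m^*}\ne r'_{m^*}$. Choose rational $g_m$ such that each $\mathscr Q_m(j)$ has a unique maximizer and

$$u=\sum_{m\ge1}(r_m-r'_m)\varphi_m(g_m)$$

is nonconstant. For this, take a generic $g_{m^*}$ with $\varphi_{m^*}(g_{m^*})$ nonconstant, and take the other $g_m$ generic and small. Choose also a rational $v$ for which each $\mathscr Q_0(j)$ has a unique maximizer. Let these maximizers be the rows of $S$.

Consider the linear function

$$r''\mapsto x(I-\zeta S)^{-1}\sum_{m\ge1}r''_m\varphi_m(g_m).$$

Adding constants to the $g_m$ shifts its coefficients arbitrarily and leaves $u$ nonconstant. Choose the constants so that the function exposes $[r,r']$.

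Finally put $f=C(I-\zeta S)v$, with $C$ a large rational. For each $r''\in R$, the vector (11) for $S$ and the maximizing $Q_m$ is $Cv+O(1)$. So $S$ is strictly greedy for its own value vector, and is the unique optimal stay matrix. Since $x>0$, it follows that $F(x,g)=[A,B]$, where $A$ and $B$ use $r$ and $r'$ with the *same* lower-level rule. Every point of this segment is therefore realized by a randomized two-level policy.

By (11), $Dg=(I-\zeta S)^{-1}u/2$, which is nonconstant. Choose $\xi$ with $\xi e=0$ and $\xi Dg=1$. Let $\gamma$ be the multiple of the indicator of branch $m^*$ for which $D\gamma=e$. Let $\gamma'(j,m,j')=g_m(j')$. Then (4) holds.

*The structure of the routing.* Apply Lemma 4.2 and Proposition 4.1 at this operating point, with $\rho=1/4$. The system (6) has two further properties.

First, $\gamma$ and $\gamma'$ do not depend on the last setting $j$. Hence the rows of $L$ and of $W$ do not depend on $j$. Since $c=d-L\bar Pc$, the reward on copy $i$ has the form $f(j)/(1-\zeta)+c_{i,m}(j')$.

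Second, the distribution of the next mode depends only on $(i,m)$. To see this, let $\mathscr C$ be the space of vectors on $\mathscr X$ that are constant on each mode. Because $\xi e=0$, the matrix $L$ maps $\mathscr C$ to vectors that are a multiple of $\gamma$ on each copy. Because $\bar A\gamma$ is constant, $\bar PL$ preserves $\mathscr C$, and so does $(I+\bar PL)^{-1}$. Thus $W$ maps $\mathscr C$ to vectors that depend only on the copy and the branch. Apply this to the indicators of the modes.

*The two-level realization.* Let branch $m$ of copy $i$ lead to a new mode with $N_m$ settings and no decisions. Let $W_{i,m}$ consist of the corresponding rows of $W$, indexed by $j'$. Give the new mode stay probability $1/2$, setting matrix $J$, reward $(I-J/2)c_{i,m}$, and exit matrix $(2I-J)W_{i,m}$.

The exit matrix is stochastic, and it is positive by Proposition 4.1(i). By the second property, its mode probabilities do not depend on the setting, as the two-level model requires. A sojourn in the new mode has mean length $2$, total reward $c_{i,m}$, and entry-to-exit matrix $W_{i,m}$.

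Let state $0$ wait for a geometric time with mean $1+1/(1-\zeta)$. With probability $1/2$, it then enters a uniformly chosen state of the new modes. Otherwise it moves directly, with the distribution that makes its overall routing equal to row $0$ of $W$. That distribution is positive, again by (i). Choose its reward so that the whole passage has expected reward $c(0)$.

The resulting two-level MDP is irreducible under every policy. Each aggregated step has mean length $2+1/(1-\zeta)$, so the average reward is $\eta$ divided by this constant. Every two-level policy is a policy of the aggregated system. By Proposition 4.1(ii), every optimal policy of the aggregated system is a two-level policy. The reductions of Sections 4.2 and 5.3 therefore carry over. Membership in $\exists\mathbb R$ follows as before, and (c) is proved. ∎

### 6.4. Examples

A machine is good or worn, and the controller keeps or replaces it without inspection. The outcomes are "ran while good", "ran while worn" and "replaced". The type is

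$$A=\begin{bmatrix}1&0&0\\0&1&0\end{bmatrix},\qquad B=\begin{bmatrix}0&0&1\\0&0&1\end{bmatrix}.$$

It is curved, since $A-B$ has rank two. Let the three outcomes lead to a good machine with probabilities $0.6$, $0.1$ and $0.9$, and let $c=(1,0,0)^{\mathrm T}$. Keeping the machine with probability $p$ gives

$$\eta=\frac{p(9-8p)}{10-5p}.$$

The optimum is $p=2-\sqrt7/2\approx0.677$, with $\eta\approx0.367$. The best deterministic policy earns $0.2$. By Theorem 2.4, networks of this mode give an $\exists\mathbb R$-complete problem.

The type consisting of the two $2\times2$ permutation matrices is flat but not decoupled. Its problem is NP-complete, although randomization never helps.

Finally, take three outcomes and one setting for each pair of them. An action ranks the outcomes, and each setting produces the higher member of its pair. The six actions span an octahedron, some of whose edges have rank two. Ranking by $g$ is best for all settings, so the type is decoupled and hence flat. The restriction to faces $F(x,g)$ in Definition 2.2 is therefore essential.

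## 7. Conclusion

Under stationary control with arbitrary routing, a coupled mode is of one of three kinds. It preserves policy iteration, or it preserves the optimality of deterministic actions but makes the problem NP-hard, or it can encode arbitrary polynomial equations over a cube. If $\operatorname{conv}K_i$ is read as an independent block of model uncertainty, Theorem 2.3 also says exactly which blocks always have a worst case at a vertex.

The classification concerns the worst case over routings and rewards, so particular systems containing hard modes may still be easy. It does not cover policies with memory. In the model of Wan and Cao, the deterministic problem is settled for every mode. The randomized problem remains open for modes that fail the test of Theorem 2.5 and also have a controllable sojourn time.
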